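# Convergence of Tokens in Self-Attention without Symmetry, with the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the tokens of continuous-time self-attention collapse to zero. Pham et al. proved collapse when the query-key matrix $W$ is symmetric positive definite and $A=W(V^\top)^{-1}$ is symmetric negative definite, where $V$ is the value matrix. In dimension at least two, these parameters form a null set. We remove both symmetry assumptions. Collapse holds on an explicit open set of parameters, for every number of tokens and all initial data, and its rate is exactly $t^{-1/2}$ unless the tokens coincide. For symmetric $A$ we obtain a necessary and sufficient condition. We also show that the criterion "$A_{\rm sym}\prec0$ and $W_{\rm sym}\succ0$", suggested by earlier simulations, is neither sufficient nor necessary. Finally, we prove collapse under rotary positional encoding when the rotary term is below a threshold independent of the sequence length.

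## 1 Introduction

A deep stack of self-attention layers can be modeled as a system of interacting particles, with depth as time [1, 2]. One possible fate of the particles, or tokens, is collapse to the origin. Geshkovski et al. [2] proved collapse for $W=I$ and $V=-I$. Pham et al. [3, Theorem 3.4] extended this to all symmetric $W\succ0$ for which $A=W(V^\top)^{-1}$ is symmetric and negative definite. To our knowledge, this remains the most general global convergence theorem for the model, and it is the one quoted in the recent work [4].

That theorem gives no rate. Its hypotheses also confine $(W,V)$ to a set of codimension $D(D-1)$, where $D$ is the token dimension. From simulations, its authors suggested that collapse occurs whenever $A_{\rm sym}\prec0$ and $W_{\rm sym}\succ0$, and that divergence is likely otherwise [3, Remark 3.5]. Two obstacles arise without symmetry. The gradient structure used in [2, 3] is lost, and linearization is inconclusive because the origin is not hyperbolic [4, Proposition 3.4].

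Appendix A discusses further related work.

### 1.1 Our Contribution

We measure the departure from symmetry by one number $\varepsilon(W,V)$, which vanishes under the hypotheses of [3]. For $L$ tokens, our results are the following.

1. *Convergence needs no symmetry.* All tokens tend to zero if
$$\varepsilon<\tfrac12\max\{2,\min\{\log L,\sqrt D\}\}^{-1/2}.$$
This gives one open set of parameters that works for all $L$. The tokens stay bounded whenever $\varepsilon<1$, and the constant $1$ is optimal.

2. *The rate is $t^{-1/2}$.* No choice of $W$ and $V$ makes distinct tokens collapse faster.

3. *We settle the criterion suggested in [3].* It is exact when $A$ is symmetric and sufficient when $W$ is symmetric. In general it fails in both directions.

4. *Convergence survives rotary encoding.* It persists under arbitrary position-dependent perturbations of $W$ of relative size $c/\sqrt D$, for all $L$. For this class of perturbations the order $D^{-1/2}$ is optimal.

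**Organization.** Section 2 recalls the model, and Section 3 states the main results. Section 4 treats positional encodings, and Section 5 gives examples. The proofs are in Appendices B and C.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $M_{\rm sym}=\frac12(M+M^\top)$. The symbols $\succ,\succeq,\prec,\preceq$ are used only for symmetric matrices. For definite $M$, put $\|u\|_M=|u^\top Mu|^{1/2}$. A matrix is Hurwitz if its eigenvalues have negative real parts. The planar rotation by $\beta$ is $R_\beta$. Averages over tokens are written $\langle a\rangle=\frac1L\sum_l a_l$, with operations inside the brackets taken token by token.

## 2 Background: Self-Attention in Continuous Time

Let $L\ge2$ and $W,V\in\mathbb R^{D\times D}$. The tokens $x_1,\dots,x_L\in\mathbb R^D$ evolve by
$$\dot x_l=V^\top m_l,\qquad m_l=\sum_{i=1}^L P_{li}x_i,\qquad P_{li}=\frac{e^{x_l^\top Wx_i}}{\sum_j e^{x_l^\top Wx_j}}.\tag{1}$$
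The vector field is smooth and $\|\dot x_l\|\le\|V\|\max_i\|x_i\|$, so solutions are unique and global. For a given $L$, we call $(W,V)$ *convergent* if every solution tends to zero. When $V$ is invertible, we set $A=W(V^\top)^{-1}$.

**Remark 2.1 (Scope).** This is the model of [2, 3]. It has one unmasked head, and no layer normalization or feed-forward block.

## 3 Dynamical Properties of Tokens without Symmetry

**Asymmetry Index.** The hypothesis $A\prec0$ says that $W+GV^\top=0$ for some $G\succ0$. We measure how nearly this equation can be solved. Assume $S:=W_{\rm sym}\succ0$, and define
$$\varepsilon(W,V)=\inf_{G\succ0}\ \big\|S^{-1/2}(W+GV^\top)G^{-1/2}\big\|\,\big\|G^{1/2}S^{-1/2}\big\|.$$
If $\varepsilon^2<s$, then for a suitable $G\succ0$ and $\sigma=\|G^{1/2}S^{-1/2}\|^{-2}$ we have
$$\sigma G\preceq S,\qquad E^\top S^{-1}E\preceq s\,\sigma G,\qquad\text{where }E=W+GV^\top.\tag{2}$$

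Since $\varepsilon$ is an infimum of continuous functions, each set $\{\varepsilon<c\}$ is open. The choice $G=-A$ shows that $\varepsilon=0$ whenever $A\prec0$ and $W_{\rm sym}\succ0$, however large the antisymmetric part of $W$ is.

### 3.1 Distances between Tokens

We begin with a limit on the speed of collapse, valid for all parameters.

**Theorem 3.1 (Distances between Tokens).** *For any $W$ and $V$, the diameter $d(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$ satisfies*
$$d(t)^2\ge\frac{d(0)^2}{1+\frac12\|V\|\|W\|\,d(0)^2\,t}.$$

The reason is that nearby tokens attend to the sequence in nearly the same way. See Appendix B.1.

### 3.2 Convergence Scenario

The following is our main result.

**Theorem 3.2 (Convergence Scenario).** *Assume $W_{\rm sym}\succ0$.*

*(a) If $\varepsilon(W,V)<1$, every solution of (1) is bounded.*

*(b) Let $\Gamma\ge\max\{2,\min\{\log L,\sqrt D\}\}$. If $\varepsilon(W,V)<\dfrac1{2\sqrt\Gamma}$, every solution of (1) satisfies*
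$$\limsup_{t\to\infty}\ \frac tL\sum_{l=1}^L\|x_l(t)\|^2\le C,$$
*where $C<\infty$ depends only on $W$, $V$ and $\Gamma$.*

*As a consequence, in case (b) all tokens converge to zero. Unless the initial tokens all coincide, $\sqrt t\max_l\|x_l(t)\|$ stays between two positive constants for large $t$.*

With $\Gamma=\max\{2,\sqrt D\}$, neither the hypothesis nor $C$ depends on $L$. With $\Gamma=\max\{2,\log L\}$, the threshold does not depend on $D$.

The proof compares the attention matrix with a symmetric coupling of the tokens, under which the antisymmetric part of $W$ averages to zero. This yields a dissipation inequality for every weighting of the tokens. Exponential weights show that the tokens eventually satisfy a sub-Gaussian bound. Once that bound holds, uniform weights give the decay. Details are in Appendix B.2.

**Remark 3.3 (Layer-Dependent Weights).** The proof uses (2) one time instant at a time. It therefore applies to continuous $W(t),V(t)$ that satisfy (2) with fixed $G$ and $\sigma$, with a fixed $s<1$ for boundedness and $s=1/(4\Gamma)$ for the upper bound in (b).

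When one of the two symmetries is present, no smallness is needed.

**Theorem 3.4 (One Symmetry Suffices).** *Fix any $L\ge2$.*

*(a) If $(W,V)$ is convergent, then $V$ is Hurwitz and $W_{\rm sym}\succ0$.*

*(b) If $A$ is symmetric, then $(W,V)$ is convergent if and only if $A\prec0$ and $W_{\rm sym}\succ0$.*

*(c) If $W\succ0$ and $A_{\rm sym}\prec0$, then $(W,V)$ is convergent.*

*In the convergent cases of (b) and (c), $\|x_l(t)\|=O(t^{-1/2})$.*

The proof is in Appendix B.3.

### 3.3 Divergence Scenario

When both symmetries are absent, the signs of $A_{\rm sym}$ and $W_{\rm sym}$ do not force convergence, even if $V$ is Hurwitz.

**Theorem 3.5 (Divergence Scenario).** *Let $D=2$, $L=3$, $V=-I$ and $\pi/3<\beta<\pi/2$. For every $W$ sufficiently close to $R_{-\beta}$, we have $W_{\rm sym}\succ0$ and $A_{\rm sym}\prec0$. Nevertheless, on a nonempty open set of initial data,*
$$\liminf_{t\to\infty}e^{-t/2}\|x_l(t)\|>0\quad\text{for all }l.$$

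The tokens form a triangle in which each vertex attends to the next and moves against it. The triangle then spirals outward. See Appendix B.4.

## 4 Effect of Positional Encoding

### 4.1 Absolute Positional Encoding

With absolute encodings $p_l$, the shifted tokens $x_l+p_l$ solve (1), as observed in [3]. Under the hypotheses of Theorem 3.2(b), we therefore get $x_l(t)=-p_l+O(t^{-1/2})$.

### 4.2 Rotary Positional Encoding

Consider now the system
$$\dot x_l=V^\top\sum_i\frac{e^{x_l^\top W_{li}x_i}}{\sum_je^{x_l^\top W_{lj}x_j}}\,x_i.\tag{3}$$
The rotary model of [3] is the case $W_{li}=W+D_k^{-1/2}\,\overline Q\,\mathcal R_{i-l}\overline K^\top$, where $D_k$ is the key dimension and the $\mathcal R_{i-l}$ are block rotations. For this model, convergence is observed in [3] only in simulations.

**Theorem 4.1 (Convergence with Rotary Encoding).** *Assume $A\prec0$ and $W_{\rm sym}\succeq-\kappa A$ with $\kappa>0$. Suppose that*
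$$|u^\top(W_{li}-W)v|\le\frac{\kappa}{8\max\{2,\sqrt D\}}\,\|u\|_A\|v\|_A\qquad\text{for all }u,v,l,i.$$
*Then every solution of (3) satisfies $\|x_l(t)\|=O(t^{-1/2})$ for all $l$.*

In the rotary case the hypothesis holds, for every $L$ and all rotation frequencies, as soon as
$$D_k^{-1/2}\,\|(-A)^{-1/2}\overline Q\|\,\|(-A)^{-1/2}\overline K\|\le\frac{\kappa}{8\max\{2,\sqrt D\}}.$$

**Remark 4.2 (Optimal Order).** Let $W=I$ and $V=-I$, and let $D\ge8$ be a power of two. Theorem 4.1 allows $\|W_{li}-I\|\le1/(8\sqrt D)$. On the other hand, there are matrices with $\|W_{li}-I\|\le3/\sqrt D$ for which (3) has a nonzero equilibrium. We do not claim that these matrices have rotary form.

Both statements are proved in Appendix C.

## 5 Examples

**Size of the threshold.** For $V=-I$, the choice $G=S$ gives $\varepsilon\le\|S^{-1/2}(W-S)S^{-1/2}\|$, the relative size of the antisymmetric part of $W$. Taking $\Gamma=9$, a relative size below $1/6$ forces convergence for all $L$ when $D\le81$, and for all $D$ when $L\le8000$.

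**Convergence with indefinite $A_{\rm sym}$.** Let
$$W=\begin{pmatrix}81&0\\0&1\end{pmatrix},\qquad V^\top=\begin{pmatrix}-81&3\\0&-1\end{pmatrix},\qquad\text{so that}\quad A=\begin{pmatrix}-1&-3\\0&-1\end{pmatrix}.$$
Then $A_{\rm sym}$ has eigenvalues $1/2$ and $-5/2$, while $G=I$ gives $\varepsilon\le1/3<1/(2\sqrt2)$. By Theorem 3.2(b), all nearby pairs are convergent for every $L$. So the criterion of [3, Remark 3.5] is not necessary, and by Theorem 3.5 it is not sufficient.

**Optimality in Theorem 3.2(a).** Let $W=R_\beta$ and $V^\top=-R_{2\beta}$, with $0\le\beta<\pi/2$. The choice $G=S=(\cos\beta)I$ gives $\varepsilon\le\tan\beta$, so all solutions are bounded for $\beta<\pi/4$. For $\beta>\pi/4$, equal nonzero tokens solve $\dot x=V^\top x$ and grow like $e^{-t\cos2\beta}$. Hence the constant $1$ cannot be increased.

## 6 Conclusion

Collapse in self-attention occurs on an open set of parameters that does not depend on the sequence length, and it proceeds at the rate $t^{-1/2}$. Our description is complete when $A$ is symmetric, but not for general pairs $(W,V)$. In particular, we do not know whether $\varepsilon<1$ already implies convergence, or whether the threshold in Theorem 3.2(b) can be replaced by an absolute constant.

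## References

[1] M. E. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. AISTATS 2022. arXiv:2110.11773.

[2] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. NeurIPS 2023. arXiv:2305.05465.

[3] D.-T. Pham, A. Nguyen The, V.-H. Tran, N.-P. Chung, X. T. Tong, T. M. Nguyen, T. N. Vo. Dynamical properties of tokens in self-attention and effects of positional encoding. NeurIPS 2025. arXiv:2512.03058.

[4] N. Y. Pham, D. V. Nguyen, T. T. Nguyen, T. N. Vo, T. M. Nguyen. Understanding the effects of hyper-connections on self-attention dynamics: a bifurcation analysis. arXiv:2612.04435.

[5] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322.

[6] A. Alcalde, Z. Ji, E. Zuazua. Reachability and asymptotics of Gaussian Transformer dynamics. arXiv:2606.07600.

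[7] M. Lin, W. Chang. From rest to rotation: antisymmetric attention creates rotating steady states in mean-field Transformer dynamics. arXiv:2612.10548.

[8] H. Ye. Self-attention dynamics with rotary position embeddings: twisted states and explicit consensus rates on the sphere. arXiv:2607.24502.

[9] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist. 35 (1964), 876–879.

[10] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS 2019.

---

# Supplement

## A Related Works

**Collapse without Normalization.** The closest results are those of [2, 3]. Both use the interaction energy $\sum_{i,j}e^{x_i^\top Wx_j}$ and the convexity of log-sum-exp. We use this convexity as well, and our proof of Theorem 3.4(c) is a quantitative variant of their energy argument. For Gaussian data in the mean-field model, the dynamics reduce to equations for the mean and covariance [5, 6]. The scale $t^{-1/2}$ is already visible in the explicit Gaussian solutions of [5].

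**Non-Symmetric Attention on the Sphere.** Lin and Chang [7] show that an antisymmetric query-key component creates rotating states for normalized tokens with $V=-I$, including a rotating triangle. Theorem 3.5 is a Euclidean relative of that state, in which the triangle also grows. Ye [8] studies rotary encoding on the sphere. Collapse to the origin does not arise in these normalized models.

**Matrix Scaling.** The symmetric coupling below is a Sinkhorn scaling [9]. It was used in [1] to define a different attention mechanism, whereas we use it to estimate ordinary softmax attention. The Cauchy–Schwarz step in Proposition B.2 is modeled on the positivity of the Sinkhorn divergence [10].

## B Dynamical Properties of Tokens without Symmetry

### B.1 Distances between Tokens

*Proof of Theorem 3.1.* Freeze the tokens and put
$$m(u)=\frac{\sum_ie^{u^\top Wx_i}x_i}{\sum_je^{u^\top Wx_j}}.$$
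Its Jacobian is $\Sigma(u)W^\top$, where $\Sigma(u)$ is the covariance of a probability distribution on the tokens. A random variable with values in an interval of length $d$ has variance at most $d^2/4$, so $\|\Sigma(u)\|\le d^2/4$. Therefore
$$\|\dot x_i-\dot x_j\|\le\tfrac14\|V\|\|W\|\,d^3.$$
The function $d$ is locally Lipschitz, and so $(d^{-2})'\le\frac12\|V\|\|W\|$ almost everywhere while $d>0$. If $d(0)>0$, integration gives the bound and shows that $d$ stays positive. The case $d(0)=0$ is trivial. ∎

### B.2 Convergence Scenario

We first prove inequalities for an arbitrary configuration $x_1,\dots,x_L$. Fix $H\succ0$, and put $z_l=H^{1/2}x_l$ and $r_l=\|z_l\|^2$. We use the standard feature map
$$\varphi(u)=\big(u^k/\sqrt{k!}\big)_{k\in\mathbb N_0^D}\in\ell^2,\qquad \varphi(u)\cdot\varphi(v)=e^{u\cdot v}.$$
For $M\succeq0$, $b\in\mathbb R^L$ and $a>0$, define
$$\mathcal E_M(b)=\frac1{L^2}\sum_{i,j}b_ib_je^{x_i^\top Mx_j}=\big\|\langle b\,\varphi(M^{1/2}x)\rangle\big\|^2,$$
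$$h(a)=\mathcal E_{aH}(\mathbf 1),\qquad \Psi_a=\log\langle e^{ar/2}\rangle.$$

Expand the exponential and keep the term $k=2$. Since the matrix $\langle zz^\top\rangle$ has trace $\langle r\rangle$, we obtain
$$h(a)-1=\sum_{k\ge1}\frac{a^k}{k!}\big\|\langle z^{\otimes k}\rangle\big\|_{\rm F}^2\ \ge\ \frac{a^2}{2D}\langle r\rangle^2,\tag{4}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The bound $|z_i\cdot z_j|\le(r_i+r_j)/2$ and Jensen's inequality give
$$\tfrac12\log h(a)\le\Psi_a\le\frac a\tau\Psi_\tau\qquad(0<a\le\tau).\tag{5}$$

Finally, for $g\in(0,\infty)^L$, let
$$N(g)=\sup\{\langle bg\rangle:\ b\in[0,\infty)^L,\ \mathcal E_H(b)\le1\}.$$
This is finite, because $\mathcal E_H(b)\ge L^{-2}\sum_lb_l^2$ for $b\ge0$.

**Lemma B.1.**

*(i) If $0\preceq M\preceq M'$, then $\mathcal E_M(b)\le\mathcal E_{M'}(b)$.*

*(ii) If $g_l=\xi\cdot\varphi(z_l)$ for some $\xi\in\ell^2$ and all $l$, then $N(g)\le\|\xi\|$.*

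*(iii) For $0<\tau<1$ there is $\xi_\tau\in\ell^2$ with $\xi_\tau\cdot\varphi(u)=e^{\tau\|u\|^2/2}$ and $\|\xi_\tau\|^2=(1-\tau^2)^{-D/2}$.*

*(iv) For $0<\tau\le1$ we have $\log N(e^{\tau r/2})\le n_\tau$, where*
$$n_\tau=\frac D4\log\frac1{1-\tau^2}\quad(\tau<1),\qquad n_1=\frac12\log L.$$

*Proof.* (i) The difference of the two kernels is $e^{x_i^\top Mx_j}\big(e^{x_i^\top(M'-M)x_j}-1\big)$. By the Schur product theorem and the exponential series, both factors are positive semidefinite kernels, and so is their product.

(ii) We have $\langle bg\rangle=\xi\cdot\langle b\varphi(z)\rangle\le\|\xi\|\,\mathcal E_H(b)^{1/2}$.

(iii) For $D=1$, take the entry of index $2k$ to be $(\tau/2)^k\sqrt{(2k)!}/k!$, and the odd entries to be zero. The squared norm is $\sum_k\binom{2k}k(\tau/2)^{2k}=(1-\tau^2)^{-1/2}$. For general $D$, take the tensor power.

(iv) For $\tau<1$, combine (ii) and (iii). For $\tau=1$ and $b\ge0$, keeping only the diagonal terms of $\mathcal E_H(b)$ gives
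$$\langle be^{r/2}\rangle^2\le\langle b^2e^r\rangle\le L\,\mathcal E_H(b).\qquad∎$$

The next proposition is the key estimate. For any matrix $M$, write
$$F_l(M)=\log\Big(\frac1L\sum_je^{x_l^\top Mx_j}\Big).$$

**Proposition B.2.** *Assume $S=W_{\rm sym}\succeq H$. Let $\nu$ be a probability vector with positive entries, let $g\in(0,\infty)^L$, and put*
$$\mathcal K=\sum_l\nu_l\log(L\nu_l)\ge0,\qquad J=\sum_l\nu_l\log\frac{g_l}{L\nu_l}-\log N(g).$$

*(a) We have $\sum_l\nu_lF_l(W)\ge\mathcal K+2J$.*

*(b) If $E^\top S^{-1}E\preceq sH$, then $\sum_l\nu_l\big(F_l(W)-F_l(E)\big)\ge J-\frac12\log h(s)$.*

*Proof.* The function $v\mapsto\frac12\mathcal E_S(e^v)-\sum_l\nu_lv_l$ on $\mathbb R^L$ is at least $\sum_l\big(e^{2v_l}/(2L^2)-\nu_lv_l\big)$. It is therefore coercive and has a minimizer $v$. Put $b=e^v$. The first-order condition says that the symmetric matrix
$$\gamma_{lj}=L^{-2}b_lb_je^{x_l^\top Sx_j}$$
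has row sums $\nu_l$. In particular, $\mathcal E_S(b)=1$. Set $\alpha=-\sum_l\nu_l\log b_l$. We apply Jensen's inequality three times.

First, $\mathcal E_H(b)\le1$ by Lemma B.1(i). Hence
$$\log N(g)\ge\log\sum_l\nu_l\frac{b_lg_l}{L\nu_l}\ge-\alpha+\sum_l\nu_l\log\frac{g_l}{L\nu_l},$$
which says that $\alpha\ge J$.

Second,
$$F_l(W)=\log\sum_j\frac{\gamma_{lj}}{\nu_l}\cdot\frac{L\nu_l}{b_lb_j}e^{x_l^\top(W-S)x_j}\ge\sum_j\frac{\gamma_{lj}}{\nu_l}\Big(\log\frac{L\nu_l}{b_lb_j}+x_l^\top(W-S)x_j\Big).$$
Multiply by $\nu_l$ and sum over $l$. The last term vanishes, because $\gamma$ is symmetric and $W-S$ is antisymmetric. Thus
$$\sum_l\nu_lF_l(W)\ge\mathcal K+2\alpha,\tag{6}$$
and (a) follows.

Third,
$$\sum_l\nu_lF_l(E)=\mathcal K+\alpha+\sum_l\nu_l\log\frac{b_le^{F_l(E)}}{L\nu_l}\le\mathcal K+\alpha+\log\langle be^{F(E)}\rangle.\tag{7}$$
By Cauchy–Schwarz and Lemma B.1(i),
$$\langle be^{F(E)}\rangle=\langle b\,\varphi(S^{1/2}x)\rangle\cdot\langle\varphi(S^{-1/2}Ex)\rangle\le\mathcal E_S(b)^{1/2}\,\mathcal E_{E^\top S^{-1}E}(\mathbf 1)^{1/2}\le h(s)^{1/2}.$$
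Subtracting (7) from (6) and using $\alpha\ge J$ proves (b). ∎

We also need a reverse form of Jensen's inequality.

**Lemma B.3.** *Let $s>0$, $Z_l=\frac1L\sum_je^{sz_l\cdot z_j}$ and $\eta=h(s)-1$. Then*
$$2\langle\log Z\rangle\ge\eta\,\big(3-e^{\Psi_{4s}}\big).$$

*Proof.* For $y>0$,
$$2\log y\ge2(y-1)-(y-1)^2\max\{1,1/y\}.$$
For $y\ge1$ this is $\log(1+u)\ge u-u^2/2$ with $u=y-1$. For $y\le1$ it is $2\log y\ge y-1/y$.

Put $w_l=e^{sr_l/2}\ge1$. We have $\langle Z-1\rangle=\eta$. Cauchy–Schwarz for the positive semidefinite kernel $e^{su\cdot v}-1$ gives
$$(Z_l-1)^2\le\eta\,(w_l^2-1).$$
Also $1/Z_l\le\frac1L\sum_je^{-sz_l\cdot z_j}\le w_l\langle w\rangle$, so that $\max\{1,1/Z_l\}\le w_l\langle w\rangle$. Consequently,
$$2\langle\log Z\rangle\ge2\eta-\eta\,\langle w\rangle\langle w^3-w\rangle\ge2\eta-\eta\,(\langle w^4\rangle-1).$$
The last step uses $\langle w\rangle\langle w^3\rangle\le\langle w^4\rangle$ and $\langle w\rangle\ge1$. Since $\langle w^4\rangle=e^{\Psi_{4s}}$, the lemma follows. ∎

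*Proof of Theorem 3.2.* In case (a), choose $s\in(\varepsilon^2,1)$. In case (b), choose $s=1/(4\Gamma)\le1/8$. Take $G,\sigma,E$ as in (2), and let $H=\sigma G$. Then $HV^\top=\sigma(E-W)$. By Jensen's inequality,
$$\dot r_l=2\sigma\sum_jP_{lj}\,x_l^\top(E-W)x_j\le2\sigma\log\sum_jP_{lj}e^{x_l^\top(E-W)x_j}=2\sigma\big(F_l(E)-F_l(W)\big).$$
Proposition B.2(b) now gives, at each time and for every choice of $\nu$ and $g$,
$$\sum_l\nu_l\dot r_l\le\sigma\big(\log h(s)-2J\big).\tag{8}$$

*Step 1: exponential weights.* Let $s<\tau\le1$, and choose
$$g_l=e^{\tau r_l/2},\qquad \nu_l=\frac{g_l}{L\langle g\rangle}.\tag{9}$$
Then $\dot\Psi_\tau=\frac\tau2\sum_l\nu_l\dot r_l$, and $J\ge\Psi_\tau-n_\tau$ by Lemma B.1(iv). From (8) and (5),
$$\dot\Psi_\tau\le\sigma\big(\tau n_\tau-(\tau-s)\Psi_\tau\big).$$
Hence $\Psi_\tau$ is bounded on $[0,\infty)$, and
$$\limsup_{t\to\infty}\Psi_\tau\le\frac{\tau\,n_\tau}{\tau-s}.\tag{10}$$
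Since $r_l\le2(\Psi_1+\log L)$, this proves (a).

*Step 2: a sub-Gaussian bound.* From now on we are in case (b). If $\Gamma\ge\log L$, then (5) and (10) with $\tau=1$ give
$$\limsup_{t\to\infty}\Psi_{4s}\le\frac{2s\log L}{1-s}\le\frac47.$$
Otherwise $\Gamma\ge\sqrt D$, and we take $\tau=4s=1/\Gamma\le\frac12$. Then
$$n_\tau\le\frac{D\tau^2}{4(1-\tau^2)}\le\frac13,\tag{11}$$
so (10) gives $\limsup\Psi_{4s}\le4/9$. As $e^{4/7}<9/5$, in both cases there is $t_0$ such that
$$e^{\Psi_{4s}}\le9/5\qquad\text{for }t\ge t_0.$$

*Step 3: uniform weights.* Choose $\nu_l=1/L$ and $g=Z$, with $Z$ and $\eta$ as in Lemma B.3. We have $Z_l=\xi\cdot\varphi(z_l)$ for $\xi=\langle\varphi(sz)\rangle$, and $\|\xi\|^2=h(s^2)$. By Lemma B.1(ii),
$$2J\ge2\langle\log Z\rangle-\log h(s^2).$$
The series in (4) shows that $h(s^2)-1\le s\eta$. For $t\ge t_0$, inequality (8) and Lemma B.3 therefore give
$$\frac d{dt}\langle r\rangle\le\sigma\big((1+s)\eta-2\langle\log Z\rangle\big)\le-\sigma\eta\,\big(2-s-e^{\Psi_{4s}}\big)\le-\frac{3\sigma}{40}\,\eta.$$
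By (4), this yields $\frac d{dt}\langle r\rangle\le-c\langle r\rangle^2$ with $c=3\sigma s^2/(80D)$. Thus
$$\langle r\rangle\le\frac1{c\,(t-t_0)}\qquad\text{for }t>t_0.$$
Both $c$ and $H$ depend only on $W$, $V$ and $\Gamma$, so (b) holds with $C=\|H^{-1}\|/c$. The lower bound follows from Theorem 3.1, since $\max_l\|x_l\|\ge d/2$. ∎

### B.3 One Symmetry Suffices

*Proof of Theorem 3.4.* (a) Equal tokens solve $\dot x=V^\top x$, so $V$ must be Hurwitz. Next, $(x,-x,0,\dots,0)$ solves (1) whenever
$$\dot x=\frac{2\sinh q(x)}{2\cosh q(x)+L-2}\,V^\top x,\qquad q(x)=x^\top Wx.$$
If $q(x)=0$ for some $x\ne0$, this gives a nonzero equilibrium. Hence $q$ is definite.

By Lyapunov's theorem there is $G\succ0$ with $GV^\top+VG=-I$. If $q$ were negative definite, $x^\top Gx$ would be nondecreasing along the solutions above, which contradicts convergence. So $W_{\rm sym}\succ0$.

(b) If $A\prec0$ and $W_{\rm sym}\succ0$, then $\varepsilon=0$ and Theorem 3.2(b) applies. Conversely, suppose $(W,V)$ is convergent. By (a), $V$ is Hurwitz and $W_{\rm sym}\succ0$. Symmetry of $A$ gives $AV^\top+VA=2W_{\rm sym}$, and therefore
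$$A=-2\int_0^\infty e^{tV}W_{\rm sym}e^{tV^\top}dt\prec0.$$

(c) Take $H=W$, $\eta=h(1)-1$ and $Z_l=\frac1L\sum_je^{x_l^\top Wx_j}$. Since $W$ is symmetric and $Wm_l=A\dot x_l$,
$$\dot\eta=2\langle Z\,\dot x^\top A\dot x\rangle\le-c_1\langle Z\|m\|_W^2\rangle.$$
Here $c_1>0$, because $A_{\rm sym}\prec0$ and $V$ is invertible. Thus $\eta$ is nonincreasing, and $Z_l\le L(1+\eta(0))$.

The inequality $e^u-1\le ue^u$ gives $\eta\le\langle Z\,x^\top Wm\rangle$. By Cauchy–Schwarz and (4),
$$\eta^2\le\langle Z\|m\|_W^2\rangle\,\langle Zr\rangle\le\langle Z\|m\|_W^2\rangle\;L(1+\eta(0))\sqrt{2D\eta}.$$
Hence $\dot\eta\le-c_2\eta^{3/2}$ for some $c_2>0$, and $\eta=O(t^{-2})$. By (4), $\langle r\rangle=O(1/t)$. ∎

### B.4 Divergence Scenario

*Proof of Theorem 3.5.* We have $A=-W$ and $(R_{-\beta})_{\rm sym}=(\cos\beta)I$, which gives the sign conditions.

Identify $\mathbb R^2$ with $\mathbb C$, take indices modulo $3$, and write $X=(x_l)\in\mathbb C^3$. Let $\omega=e^{2\pi\mathrm i/3}$, $\Omega=(\omega^l)_l$ and $(\Pi X)_l=x_{l+1}$. The matrix $\Pi$ is unitary with eigenvalues $1,\omega,\bar\omega$. Hence $\|e^{-t\Pi}\|=e^{t/2}$ for $t\ge0$. Also $\Pi\Omega=\omega\Omega$.

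For $W=R_{-\beta}$ and $X=c\,\Omega$ with $c\in\mathbb C\setminus\{0\}$, the scores are
$$x_l^\top Wx_{l+k}=|c|^2\cos(2\pi k/3-\beta).$$
The cosine exceeds $\frac12$ for $k=1$ and is less than $\frac12$ for $k=0,2$. By continuity, compactness of $\{|c|=1\}$ and homogeneity, there are $a>0$ and $\delta\in(0,\frac12)$ with the following property. For all $W$ near $R_{-\beta}$ and all $X$ with $\|X-c\,\Omega\|\le2\delta|c|$, the score of $l+1$ in row $l$ exceeds the other two by at least $a|c|^2$.

For such $X$ we have $\|x_i-x_j\|\le4|c|$, so
$$\|m_l-x_{l+1}\|\le8|c|\,e^{-a|c|^2}.$$
Thus $\|\dot X+\Pi X\|\le M$, with $M$ independent of $c$.

Choose $c_0$ with $\delta|c_0|>2M$, and take any initial data with $\|X(0)-c_0\Omega\|<\delta|c_0|$. Put $c(t)=c_0e^{-\omega t}$, so that $|c(t)|=|c_0|e^{t/2}$. As long as $\|X-c(t)\Omega\|\le2\delta|c(t)|$, Duhamel's formula gives
$$\|X(t)-c(t)\Omega\|\le e^{t/2}\big(\delta|c_0|+2M\big)<2\delta|c(t)|.$$
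By continuity, this inequality holds for all $t\ge0$. Hence $\|x_l(t)\|\ge(1-2\delta)|c_0|e^{t/2}$ for every $l$. ∎

## C Effect of Rotary Positional Encoding

*Proof of Theorem 4.1.* Put
$$\Gamma=\max\{2,\sqrt D\},\qquad \rho=\frac1{4\Gamma},\qquad \sigma=\frac\kappa2,\qquad H=-\sigma A,$$
and use the notation of Appendix B.2. Then $HV^\top=-\sigma W$ and $(W/2)_{\rm sym}\succeq H$.

Fix $l$, and define $w,\delta\in\mathbb R^L$ by $w_i=x_l^\top Wx_i$ and $\delta_i=x_l^\top(W_{li}-W)x_i$. The hypothesis gives $|\delta_i|\le\rho\sqrt{r_lr_i}$. The function $\Lambda(v)=\log\langle e^v\rangle$ is convex, and $\nabla\Lambda(w+\delta)$ is the $l$-th row of the attention matrix. Using convexity twice,
$$\frac{\dot r_l}{2\sigma}=-\nabla\Lambda(w+\delta)\cdot w\le\Lambda(\delta)-\Lambda(w+\delta)\le\Lambda(\delta)+\Lambda(-\delta)-2\Lambda(w/2).$$
By the AM–GM inequality, $\Lambda(\delta)+\Lambda(-\delta)\le2\log C_l$, where
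$$C_l=\frac1L\sum_i\cosh\big(\rho\sqrt{r_lr_i}\big).$$
Since $\Lambda(w/2)=F_l(W/2)$, Proposition B.2(a) applied to $W/2$ gives
$$\sum_l\nu_l\dot r_l\le4\sigma\Big(\sum_l\nu_l\log C_l-\mathcal K-2J\Big).\tag{12}$$

*Step 1: exponential weights.* Take $\tau=4\rho=1/\Gamma$ and the weights (9). Then $\frac\tau2\sum_l\nu_lr_l=\mathcal K+\Psi_\tau$. Moreover, $\log C_l\le\rho r_l/2+\Psi_\rho$. With (5), these give
$$\sum_l\nu_l\log C_l\le\tfrac14(\mathcal K+2\Psi_\tau).$$
Since $\mathcal K\ge0$ and $J\ge\Psi_\tau-n_\tau$, inequality (12) yields $\dot\Psi_\tau\le\sigma\tau(4n_\tau-3\Psi_\tau)$. By (11), $\limsup\Psi_\tau\le4/9$. Hence $\langle e^{2\rho r}\rangle\le8/5$ for large $t$.

*Step 2: uniform weights.* Put $q_l=e^{\rho r_l}-1$ and $\lambda=\langle q\rangle\ge\rho\langle r\rangle$. Step 1 gives $\langle q^2\rangle\le3/5$ for large $t$. We have $q_l=\zeta\cdot\varphi(z_l)$, where $\zeta=\xi_{2\rho}-\varphi(0)$ is orthogonal to $\varphi(0)$ and
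$$\|\zeta\|^2=(1-4\rho^2)^{-D/2}-1\le e^{2/15}-1<\tfrac15.$$
Choose $\nu_l=1/L$ and $g=1+\lambda q$. Then $\mathcal K=0$, and Lemma B.1(ii) gives, for large $t$,
$$2J\ge2\langle\log(1+\lambda q)\rangle-\log(1+\lambda^2\|\zeta\|^2)\ge\lambda^2\big(2-\langle q^2\rangle-\|\zeta\|^2\big)\ge\lambda^2.$$
On the other hand, $(2k)!\ge2(k!)^2$ for $k\ge1$, so
$$\langle\log C\rangle\le\langle C\rangle-1=\sum_{k\ge1}\frac{\rho^{2k}\langle r^k\rangle^2}{(2k)!}\le\frac12\Big(\sum_{k\ge1}\frac{\rho^k\langle r^k\rangle}{k!}\Big)^2=\frac{\lambda^2}2.$$
Inequality (12) now gives $\frac d{dt}\langle r\rangle\le-2\sigma\rho^2\langle r\rangle^2$ for large $t$. Therefore $\langle r\rangle=O(1/t)$. ∎

*Proof of Remark 4.2.* Let $(e_a)$ be the standard basis and $(f_b)$ a normalized Hadamard basis, so that $e_a\cdot f_b=\pm D^{-1/2}$. Let $u_1,\dots,u_{4D}$ list the vectors $\pm e_a$ and $\pm f_b$. Set $W_{li}=I$ when $u_l$ and $u_i$ come from the same basis, and
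$$W_{li}=I-3(u_l\cdot u_i)\,u_lu_i^\top$$
otherwise. Then $\|W_{li}-I\|\le3/\sqrt D$.

At $x_l=\sqrt y\,u_l$, the scores are $y\,u_l\cdot u_i$ within a basis and $-2y\,u_l\cdot u_i$ across the two bases. Hence
$$\sum_ie^{x_l^\top W_{li}x_i}x_i=2\Big(\sinh y-\sqrt D\,\sinh\frac{2y}{\sqrt D}\Big)x_l.$$
The bracket is negative for small $y>0$. It is positive for large $y$, because $D>4$. At a positive zero of the bracket, the configuration is a nonzero equilibrium of (3). ∎
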